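\documentclass[a4paper,10pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wstar}{\rightharpoonup^*}
\newcommand{\norm}[2][]{\|#2\|_{#1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{An entropy relaxation for $L^1$ optimal control of parabolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

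\begin{document}
\maketitle

\begin{abstract}
We determine the relaxation of optimal control problems for parabolic systems in which the controls are only bounded in $L^1$ and are coupled to the state both in the equation and in the cost. For ODEs, such problems are relaxed by adding vertical curves to the graph of the state. We show that with diffusion, curves no longer suffice. Instead, the possible limits are characterized by an explicit family of entropy inequalities. This holds in all dimensions and without convexity of the data, for exact solutions under a controllability condition and for solutions with vanishing residual in general. We obtain existence of minimizers without a relaxation gap and, in the rate-independent case, a formula for the relaxed cost.
\end{abstract}

\section{Introduction}

We study optimal control problems on the torus $\T=(\R/\Z)^d$, $d\ge1$, of the form
\begin{align*}
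\text{Minimize } & \mathcal F(y,u):=\int_0^T\!\!\int_\T f(t,x,y,u)\,dx\,dt+g(y(T))\\
\text{where } & \partial_t y-\Delta y=A(t,x,y,u),\qquad y(0)=y_0 .
\end{align*}
The state $y$ has values in $\R^n$, the control $u$ has values in $\R^k$, and $A$ and $f$ grow linearly in $u$. A minimizing sequence of controls is then bounded in $L^1$ and no better. It can oscillate and concentrate, and it concentrates just where the states fail to converge uniformly. The limit of $A(t,x,y_i,u_i)$ is therefore not determined by the limit of $y_i$ and the DiPerna--Majda measure \cite{DM87,KR99} of $u_i$.

For ODEs this is resolved by slowing down time, so that the state becomes a curve in space-time with vertical parts. The idea goes back to Rishel \cite{Ris65} and Warga \cite{War65}, see also \cite{BR88}. Kampschulte \cite{Kam20} combined it with Young measures to relax $L^1$ problems. He proposed using the same substitution for PDEs and carried this out for a linear heat equation with a state-independent control cost. The other treatments of parabolic problems known to us also avoid the difficulty above, either because the states remain continuous \cite{Ara01} or because the control enters additively \cite{CK16}.

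In this paper we find the relaxation of the coupled problem. Along a sequence we record the values $z$ of the state at which the control is spent. This assigns a measure $\pi[h]$ on $[0,T]\times\T$ to each integrand $h(t,x,z,u)$. The chain rule and Fatou's lemma give
\begin{equation}\label{eq:intro}
\partial_t\eta(y)-\Delta\eta(y)+\nabla^2\eta(y)[\nabla y,\nabla y]\le\pi[\nabla\eta\cdot A]\qquad\text{for convex }\eta:\R^n\to\R .
\end{equation}
Our main result, Theorem~\ref{thm:main}, is that there is no other restriction. \emph{Every $\pi$ satisfying \eqref{eq:intro} is a limit of solutions with vanishing residual, and of exact solutions if the system is controllable by large controls.} The limit control may concentrate on any set, and the state may be unbounded.

\subsection{Vertical parts and diffusion: Developing a relaxation}

A scalar example shows why curves have to be given up and what replaces them.

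\begin{example}[A parabolic relative of {\cite[Ex.~1.1]{Kam20}}]\label{ex:heater}
Let $T>1$ and $\alpha(z):=1+\min(1,|z-2|)$.
\begin{align*}
\text{Minimize } & \mathcal F(y,u):=\int_0^T\!\!\int_\T((t-1)^2+1)\,\alpha(y)\,|u|\,dx\,dt+\norm[L^2]{y(T)-1}^2\\
\text{where } & \partial_t y-\Delta y=u,\qquad y(0)=0 .
\end{align*}
\end{example}

The mean of $y(T)$ is $\mu:=\iint u$. Hence $\mathcal F\ge|\mu|+(\mu-1)^2\ge 3/4$, and $\mu=1/2$ is the best choice. To come close to this bound, nearly all heat has to be supplied near $t=1$ and where $y$ is close to $2$.

The space-time relaxation of this problem has the equations $\tilde t'=\tilde v\ge0$ and $\partial_s\tilde y=\tilde v\Delta\tilde y+\tilde u$, and the integrand $((\tilde t-1)^2+1)\alpha(\tilde y)|\tilde u|$. It obeys the same lower bound, and equality would force $\tilde u=0$ outside $\{\tilde t=1,\ \tilde y=2\}$. Then $\tilde y=0$ until $\tilde t$ reaches $1$. On the interval $\{\tilde t=1\}$ we have the ODE $\partial_s\tilde y=\tilde u$ for almost every $x$, so $\tilde y$ cannot leave $0$ there either. Thus $\tilde u=0$ and the cost is $1$. No space-time curve has cost $3/4$.

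Nevertheless $3/4$ is the infimum. At $t=1$ we can raise $y$ to the value $2$ on a family of stripes of small total volume, which costs little. We then hold the stripes at this value while heat leaks into the rest of the torus, and we stop once the total heat is $1/2$. If the stripes are closely spaced, this takes almost no time. In the limit $y$ jumps from $0$ to $1/2$, and the whole control is spent at $z=2$, a value which does not even lie between the two sides of the jump. All that remains of the construction is the inequality
\[\eta(1/2)-\eta(0)\le\tfrac12\,\eta'(2)\qquad\text{for convex }\eta ,\]
which is \eqref{eq:intro} for this example. Theorem~\ref{thm:main} will confirm that the inequality alone guarantees a sequence with $\mathcal F\to3/4$.

The term $\tilde v\Delta\tilde y$ thus does not disappear as $\tilde v\to0$. It survives as the ability to average different states instantly, and vertical parts become trees whose branches merge.

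\subsection{Outline}

Section~\ref{sec:relaxed} defines relaxed solutions and proves compactness. In Section~\ref{sec:trees} we show by duality that a single jump satisfying the entropy inequality can be produced by trees, and that trees can be produced by the PDE. Section~\ref{sec:split} reduces an arbitrary relaxed solution to finitely many such jumps. In Section~\ref{sec:main} we obtain the characterization and the existence of minimizers, and compare with earlier work. Section~\ref{sec:rate} computes the relaxed cost of rate-independent problems.

\subsection{Notation}

We write $Q:=[0,T]\times\T$ and $q=(t,x)$, and $\Sp$ is the unit sphere of $\R^k$. The letter $M$ denotes spaces of finite measures, $m|_B$ is the restriction of $m$ to $B$, and functions are identified with absolutely continuous measures. We set $L:=\partial_t-\Delta$ and $L^*:=-\partial_t-\Delta$. The heat semigroup is $P_t$ and its kernel is $p_t$. For $m\in M(Q;\R^n)$ let
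\[Gm(t):=\int_{[0,t]\times\T}P_{t-s}\delta_{x'}\,dm(s,x'),\qquad Y_m(t):=P_ty_0+Gm(t).\]
These are measures on $\T$. They are $L^1$ functions unless $m$ \emph{charges} $t$, that is, unless $|m|(\{t\}\times\T)>0$. By dominated convergence, $Y_m$ has left limits in $L^1$ and is norm continuous at uncharged times. The formulas also make sense for $t>T$, which we use to avoid boundary terms. Accordingly $L^1W^{1,1}$, $L^2H^1$ and unmarked double integrals refer to $(0,T+1)\times\T$, and a \emph{test function} is a nonnegative $\phi\in C_c^\infty([0,T+1)\times\T)$.

Fix a probability density $\zeta\in C_c^\infty(0,T)$. For $0<\eps<1$ we regularize measures on $Q$ by
\[R_\eps m(t,x):=\int_Q\eps^{-2}\zeta\Big(\frac{t-(1-\eps^2)s}{\eps^2}\Big)\,p_\eps(x-x')\,dm(s,x').\]
The operator $R_\eps$ preserves positivity and total mass, and it moves times by at most $\eps^2T$. We have $R_\eps m\in C_c^\infty((0,T)\times\T)$ and $R_\eps m\wstar m$.

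We use the following facts on Young measures, see \cite{Rou97}. A bounded sequence $u_i$ in $L^1$ has a subsequence generating a Young measure $\nu$ with finite first moment. If also $y_i\to y$ in $L^1$ and $h$ is continuous, then $\int h(q,y_i,u_i)\to\int\langle\nu_q,h(q,y,\cdot)\rangle$ when the integrands are equi-integrable, and the lower limit is at least this value when $h\ge0$. A Young measure supported in a closed ball is generated by functions with values in that ball.

\subsection{The general problem and regularity conditions}

Let $\mathcal I$ be the space of all $h:Q\times\R^n\times\R^k\to\R$ whose space-time version
\[\tilde h(q,z,v,u):=v\,h(q,z,u/v)\]
is bounded and uniformly continuous on $\{v>0,\ v+|u|\le1\}$. In particular $|h|\le C(1+|u|)$. The function $\tilde h$ extends to $v=0$, and $h^\infty(q,z,\theta):=\tilde h(q,z,0,\theta)$ belongs to the space $\mathcal U$ of bounded uniformly continuous functions on $Q\times\R^n\times\Sp$.

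\begin{definition}[General assumptions]\label{def:ass}
Conditions 1--3 are assumed throughout. Condition (C) is assumed only where stated.
\begin{enumerate}
\item We have $y_0\in L^\infty(\T;\R^n)$, $A\in\mathcal I^n$ and $|A(q,z,u)-A(q,z',u)|\le C(1+|u|)|z-z'|$.
\item We have $f\in\mathcal I$ and $f\ge c|u|-C$ for some $c>0$.
\item The function $g:M(\T;\R^n)\to\R\cup\{+\infty\}$ is bounded below and sequentially weak-$*$ lower semicontinuous. It is finite and norm continuous on $C(\T;\R^n)$, and $g(P_\eps b)\to g(b)$ as $\eps\to0$ for every $b$.
\item[(C)] There are $r_0,S>0$ such that for all $q\in Q$ and $z\in\R^n$, the ball $\overline{B}_{r_0}(z)$ lies in the convex hull of the points which can be reached from $z$ in time at most $S$ along $\gamma'=A^\infty(q,\gamma,\theta)$, with piecewise constant $\theta\in\Sp$.
\end{enumerate}
\end{definition}

For instance, $A=A_0(q,z)+B(q,z)u$ is allowed if the coefficients are bounded and Lipschitz. So is $g=\norm[L^2]{\cdot-y_f}^2$ with $y_f\in L^2$, extended by $+\infty$. Condition (C) does not require as many controls as states, see Example~\ref{ex:unicycle}. It does matter for our arguments that all components have the same diffusion coefficient.

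A \emph{solution with residual} $r\in L^1(Q;\R^n)$ is a pair $(y,u)$ with $u\in L^1(Q;\R^k)$ and $y=Y_F$, where $F=A(\cdot,y,u)+r$. We call it \emph{classical} if $r=0$. By the contraction principle, every bounded control has exactly one classical solution.

\section{The relaxed PDE}\label{sec:relaxed}

We first give a meaning to the left hand side of \eqref{eq:intro}. For smooth $y$ it equals $\nabla\eta(y)\cdot Ly$.

\begin{definition}[Entropy production]
An \emph{entropy} is a smooth convex $\eta:\R^n\to\R$ with $\norm{\eta}:=\max_{1\le i\le3}\sup|\nabla^i\eta|<\infty$. For $y=Y_m$ and a test function $\phi$ we set $\Gamma_\eta(y):=\nabla^2\eta(y)[\nabla y,\nabla y]=\sum_i\partial_iy\cdot\nabla^2\eta(y)\partial_iy\ge0$ and
\[\langle L_\eta y,\phi\rangle:=\iint\big(\eta(y)L^*\phi+\phi\,\Gamma_\eta(y)\big)-\int_\T\phi(0)\eta(y_0)\ \in(-\infty,+\infty].\]
\end{definition}

\begin{lemma}[Properties of the entropy production]\label{lem:lin}
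Let $m\in M(Q;\R^n)$ and $y=Y_m$.
\begin{enumerate}
\item[(a)] If $m_i\wstar m$, then $Y_{m_i}\to y$ in $L^1W^{1,1}$, $Y_{m_i}(T)\wstar y(T)$ and $\langle L_\eta y,\phi\rangle\le\liminf\langle L_\eta Y_{m_i},\phi\rangle$.
\item[(b)] If $m=F\in L^1$, then $L_\eta y\le\nabla\eta(y)\cdot F$, with equality if $F$ is bounded.
\item[(c)] $L_\eta y$ is a finite measure on $Q$, and $L_\eta y\le\norm[\infty]{\nabla\eta}|m|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\norm[1]{\nabla p_t}\le Ct^{-1/2}$ and translations are continuous in $L^1$, the map $q\mapsto G\delta_q$ is continuous from $Q$ to $L^1W^{1,1}$. It is thus a uniform limit of continuous maps with finite-dimensional range, and $Gm_i=\int G\delta_q\,dm_i$ converges in norm. The final values converge because $(s,x)\mapsto P_{T-s}\psi(x)$ is continuous on $Q$ for continuous $\psi$. Fatou's lemma applied to $\phi\Gamma_\eta$ completes (a).

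For bounded $F$ we have $y\in L^2H^1$ and $\partial_ty\in L^2H^{-1}$, so (b) is the usual chain rule. The general case follows from (a) by truncating $F$. Applying (a) and (b) to $R_\eps m$ gives the inequality in (c). Hence $\norm[\infty]{\nabla\eta}|m|-L_\eta y$ is a positive functional and therefore a Radon measure. It vanishes for $t>T$, where $y$ is a smooth solution of the heat equation.
\end{proof}

\begin{definition}[Relaxed solutions]\label{def:relaxed}
A \emph{triple} $\pi=(y,\nu,\sigma)$ consists of a state $y\in L^1(Q;\R^n)$, a Young measure $(\nu_q)_{q\in Q}$ on $\R^k$ with finite first moment, and a positive linear functional $\sigma$ on $\mathcal U$, called the \emph{vertical part}. For $H\in\mathcal U$ let $\sigma[H]\in M(Q)$ be the measure $\phi\mapsto\sigma(\phi H)$. For $h\in\mathcal I$ let
\[\pi[h]:=\langle\nu_q,h(q,y(q),\cdot)\rangle\,dq+\sigma[h^\infty].\]
We call $\pi$ a \emph{relaxed solution} if $y=Y_{\pi[A]}$ and
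\begin{equation}\label{eq:entropy}
L_\eta y\le\pi[\nabla\eta\cdot A]\qquad\text{for every entropy }\eta .
\end{equation}
Here $\nabla\eta\cdot A$ is the integrand $\nabla\eta(z)\cdot A(q,z,u)$.
\end{definition}

One should think of $\sigma$ as a measure which tells us where, at which state and in which direction the control concentrates. We use a functional on $\mathcal U$ because some of its mass may lie at $|z|=\infty$. This happens, for example, when $Ly$ contains a Dirac mass.

Let $\mathcal H_0\subset\mathcal I$ consist of $1+|u|$ and of the components of $\psi A$, for $\psi$ in a fixed countable dense subset of $C(Q)$.

\begin{definition}[Generating sequences]
A sequence $(y_i,u_i)$ \emph{generates} $\pi$ on $\mathcal H\subset\mathcal I$ if $y_i\to y$ in $L^1(Q)$ and
\[\int_Qh(q,y_i,u_i)\,dq\to\pi[h](Q)\qquad\text{for all }h\in\mathcal H\cup\mathcal H_0 .\]
In particular $u_i$ is then bounded in $L^1$ and $A(\cdot,y_i,u_i)\wstar\pi[A]$.
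\end{definition}

\begin{proposition}[Necessity and compactness]\label{prop:compact}
\leavevmode
\begin{enumerate}
\item[(a)] If a triple is generated on every countable set by solutions whose residuals tend to $0$ in $L^1$, then it is a relaxed solution.
\item[(b)] Let $(y_i,u_i)$ be solutions whose residuals tend to $0$ in $L^1$, let $\sup_i\norm[1]{u_i}<\infty$ and let $\mathcal H$ be countable. Then a subsequence generates a relaxed solution on $\mathcal H$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Given $\eta$ and $\phi$, take a generating sequence for $\mathcal H=\{\phi\nabla\eta\cdot A\}$. Lemma~\ref{lem:lin} gives $y=Y_{\pi[A]}$ and
\[\langle L_\eta y,\phi\rangle\le\liminf\int_Q\phi\,\nabla\eta(y_i)\cdot(A(q,y_i,u_i)+r_i)\,dq=\int\phi\,d\pi[\nabla\eta\cdot A].\]

(b) By Lemma~\ref{lem:lin}(a) we may pass to a subsequence for which $y_i\to y$ in $L^1$ and $u_i$ generates a Young measure $\nu$. Taking limits along a fixed free ultrafilter, define a linear functional on $\mathcal I$ by
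\[\Pi(h):=\lim\int_Qh(q,y_i,u_i)\,dq-\int_Q\langle\nu_q,h(q,y,\cdot)\rangle\,dq .\]
If $h^\infty=0$, then $|h|\le\delta|u|+C_\delta$ for each $\delta>0$. The integrands are then equi-integrable, and $\Pi(h)=0$. Every $H\in\mathcal U$ equals $h^\infty$ for $h=|u|H(q,z,u/|u|)$, and $\Pi(h)\ge0$ if $H\ge0$. So $\sigma(h^\infty):=\Pi(h)$ defines a triple. On any countable set it is generated by a diagonal subsequence, and (a) applies.
\end{proof}

\section{Vertical parts: Steering and mixing}\label{sec:trees}

In this section and the next we fix a vector of integrands $h\in\mathcal I^l$. We refer to its integral as the cost.

\subsection{Trees and entropies}

\begin{definition}[Trees]
A \emph{tree} $\tr$ is built by finitely many applications of the following rules. It assigns to $q\in Q$ and $a\in\R^n$ an \emph{outcome} $(E_\tr,W_\tr)(q,a)\in\R^n\times\R^l$, consisting of an end point and a cost.
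\begin{enumerate}
\item The trivial tree has outcome $(a,0)$.
\item \emph{Steering.} Given a tree, $\theta\in\Sp$ and $s>0$, we move its outcome for time $s$ along the ODE $(z,c)'=(A^\infty(q,z,\theta),h^\infty(q,z,\theta))$.
\item \emph{Mixing.} Given two trees and $\lambda\in(0,1)$, we average their outcomes with weights $\lambda$ and $1-\lambda$.
\end{enumerate}
We write $\mathcal C(q,a,b)$ for the set of costs $W_\tr(q,a)$ of all trees with $E_\tr(q,a)=b$.
\end{definition}

Outcomes depend continuously on $q$, $a$ and the parameters of the tree. For each tree, $E_\tr-a$ and $W_\tr$ are bounded. The point of the next proof is that mixing makes the least cost of reaching a state a convex function of that state. After smoothing, it can itself be used as an entropy.

\begin{lemma}[Duality for a single jump]\label{lem:dual}
Assume (C). For each $\delta>0$ there is a constant $C_\delta$ with the following property. Let $q\in Q$, $a,b\in\R^n$ and $e\ge0$, and let $\varsigma$ be a positive linear functional on the bounded uniformly continuous functions on $\R^n\times\Sp$. If
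\begin{equation}\label{eq:jump}
\eta(b)-\eta(a)\le\varsigma\big(\nabla\eta\cdot A^\infty(q,\cdot)\big)+e\norm{\eta}\qquad\text{for every entropy }\eta,
\end{equation}
then $\dist\big(\varsigma(h^\infty(q,\cdot)),\,\mathcal C(q,a,b)\big)\le\delta\,\varsigma(1)+C_\delta\,e$.
\end{lemma}

\begin{proof}
We suppress $q$. Suppose $(z,c)$ is an outcome and $|z'-z|=r_0$. By (C), steering and mixing produce an outcome $(z',c')$ with $|c'-c|\le S\sup|h^\infty|$. Repeating this along a ray and mixing once more, we find for every $z'\in\R^n$ an outcome $(z',c')$ with
\begin{equation}\label{eq:lip}
|c'-c|\le C_0|z'-z|,\qquad C_0:=S\sup|h^\infty|/r_0 .
\end{equation}
In particular the convex set $\mathcal C(a,b)$ is not empty. For a unit vector $\xi\in\R^l$ put $V(z):=\inf\{\xi\cdot c:c\in\mathcal C(a,z)\}$. By the separation theorem it suffices to prove, for every such $\xi$,
\begin{equation}\label{eq:goal}
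V(b)\le\varsigma(\xi\cdot h^\infty)+\delta\,\varsigma(1)+C_\delta e .
\end{equation}
We may assume $V(b)>-\infty$. Then $V$ is finite and $C_0$-Lipschitz by \eqref{eq:lip}. It is convex by the mixing rule, and $V(a)\le0$. If $p\in\partial V(z)$ and $\gamma$ solves $\gamma'=A^\infty(\gamma,\theta)$ with $\gamma(0)=z$, the steering rule gives
\[p\cdot(\gamma(s)-z)\le V(\gamma(s))-V(z)\le\int_0^s\xi\cdot h^\infty(\gamma,\theta).\]
Dividing by $s$ and letting $s\to0$, we get
\begin{equation}\label{eq:HJ}
p\cdot A^\infty(z,\theta)\le\xi\cdot h^\infty(z,\theta)\qquad\text{for all }z\in\R^n,\ p\in\partial V(z),\ \theta\in\Sp .
\end{equation}

The lemma will be applied to a large number of small jumps, so we cannot afford an additive error when smoothing $V$. We therefore first flatten $V$ near $b$. Choose $p_0\in\partial V(b)$ and an even mollifier $\chi_\rho$ supported in $B_\rho(0)$, where $\rho\le1$, and set
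\[V_\rho(z):=\min_{|w|\le\rho}\big(V(z-w)+p_0\cdot w\big),\qquad\eta:=V_\rho*\chi_\rho .\]
The function $V_\rho$ is convex and $C_0$-Lipschitz, so $\eta$ is an entropy with $\norm{\eta}\le CC_0\rho^{-2}$. From $V_\rho(z)\ge V(b)+p_0\cdot(z-b)$ we get $\eta(b)\ge V(b)$. From $V_\rho(z+w)\le V(z)+p_0\cdot w$ for $|w|\le\rho$ we get $\eta\le V$. Hence
\[V(b)\le V(b)-V(a)\le\eta(b)-\eta(a).\]
If $w$ attains the minimum in $V_\rho(z)$, then $V(\cdot-w)+p_0\cdot w$ touches $V_\rho$ from above at $z$, and so $\partial V_\rho(z)\subset\partial V(z-w)$. Thus $\nabla\eta(z)$ is an average of subgradients of $V$ at points of $\overline B_{2\rho}(z)$. If $\omega$ is a modulus of continuity for $A^\infty$ and $h^\infty$, then \eqref{eq:HJ} yields
\[\nabla\eta\cdot A^\infty\le\xi\cdot h^\infty+(1+C_0)\,\omega(2\rho).\]
We choose $\rho$ with $(1+C_0)\omega(2\rho)\le\delta$ and insert $\eta$ into \eqref{eq:jump}. This gives \eqref{eq:goal}.
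\end{proof}

\subsection{Realization by classical solutions}

\begin{definition}[Reachability]
Let $0\le t\le t'<T$, $a,b\in L^1(\T;\R^n)$ and $c\in\R^l$. We write $(t,a)\xrightarrow{c}(t',b)$ if $(t',b,c)$ is a limit in $\R\times L^1\times\R^l$ of points
\[\Big(t'',\ y(t''),\ \int_t^{t''}\!\!\int_\T h(q,y,u)\,dq\Big),\]
where $t\le t''<T$, $u$ is bounded, and $y$ solves $Ly=A(\cdot,y,u)$ with $y(t)=a$.
\end{definition}

This relation is closed in $(t',b,c)$. It is also transitive, with costs adding up. Indeed, if a fixed bounded control is shifted in time, Gronwall's lemma shows that its end state and cost depend continuously on the starting time and state. So we may choose the control for the second leg first, and then a sufficiently accurate one for the first leg.

\begin{lemma}[Realization of Young measures and trees]\label{lem:real}
Let $0\le t<T$ and $a\in L^1(\T;\R^n)$.
\begin{enumerate}
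\item[(a)] Let $\nu$ be a Young measure supported in a ball, and let $y$ solve $Ly=\langle\nu_q,A(q,y,\cdot)\rangle$ with $y(t)=a$. For $t<t'<T$ we have $(t,a)\xrightarrow{c}(t',y(t'))$ with $c=\int_t^{t'}\!\int_\T\langle\nu_q,h(q,y,\cdot)\rangle\,dq$.
\item[(b)] Let $\tr$ be a tree and let $\Omega\subset\T$ be measurable. Put $b(x)=E_\tr(t,x,a(x))$ on $\Omega$ and $b=a$ elsewhere. Then $(t,a)\xrightarrow{c}(t,b)$ with $c=\int_\Omega W_\tr(t,x,a(x))\,dx$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take uniformly bounded controls $u_i$ generating $\nu$. The right hand sides are uniformly bounded, so the functions $y_i-P_{\cdot-t}a$ are precompact in the uniform norm. Every limit of $y_i$ solves the equation for $y$, whose solution is unique. The costs converge as well.

(b) We use induction over the construction of $\tr$. By transitivity, for the steering rule it is enough to realize one steering step from an arbitrary state $a$. Apply $u=\tau^{-1}s\theta1_\Omega$ on $(t,t+\tau)$. Then $\tilde y(\rho):=y(t+\tau\rho)$ satisfies, for $0\le\rho\le1$,
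\[\tilde y(\rho)=P_{\tau\rho}a+\int_0^\rho P_{\tau(\rho-\rho')}\tilde A\big(t+\tau\rho',\cdot,\tilde y(\rho'),\tau,s\theta1_\Omega\big)\,d\rho'.\]
As $\tau\to0$, the nonlinearity stays uniformly Lipschitz in $z$ and converges uniformly to $s1_\Omega A^\infty(t,x,z,\theta)$. The semigroup converges to the identity uniformly on compact subsets of $L^1$. By Gronwall's lemma, $\tilde y$ converges in $C([0,1];L^1)$ to the solution of the steering ODE. The cost is the corresponding integral of $\tilde h$ and converges too.

Now let $\tr$ be the mixture of $\tr_1$ and $\tr_2$, with weight $\lambda$ on $\tr_1$. Consider the stripes $\Sigma_i:=\{x: ix_1\bmod1<\lambda\}$. Realizing $\tr_1$ on $\Omega\cap\Sigma_i$ and then $\tr_2$ on $\Omega\setminus\Sigma_i$ gives $(t,a)\xrightarrow{c_i}(t,b_i)$. Since $1_{\Sigma_i}\wstar\lambda$ in $L^\infty$, we have $c_i\to c$ and $b_i\rightharpoonup b$ in $L^1$. We next wait for a time $\tau$ with $u=0$. This costs $O(\tau)$ and leads to the state $P_\tau b_i+O(\tau)$, uniformly in $i$. As $P_\tau b_i\to P_\tau b$ strongly, the claim follows by letting first $i\to\infty$ and then $\tau\to0$.
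\end{proof}

\begin{proposition}[Realization of jumps]\label{prop:jump}
Let $0\le t<T$, $a,b\in L^1(\T;\R^n)$, $\gamma\in L^1(\T;\R^l)$ and $D\in L^1(\T)$. Assume that $\dist\big(\gamma(x),\mathcal C((t,x),a(x),b(x))\big)\le D(x)$ for almost all $x$. Then $(t,a)\xrightarrow{c}(t,b)$ for some $c$ with $|c-\int\gamma|\le\int D$.
\end{proposition}

\begin{proof}
Let $\tr_1,\tr_2,\dots$ be the trees whose parameters lie in fixed countable dense sets. Given $\beta>0$, let $\Omega_i$ be the set of $x$ for which $i$ is the first index with
\[|E_{\tr_i}(t,x,a(x))-b(x)|<\beta\quad\text{and}\quad|W_{\tr_i}(t,x,a(x))-\gamma(x)|<D(x)+\beta .\]
These sets are measurable and partition almost all of $\T$. We realize $\tr_1$ on $\Omega_1$, then $\tr_2$ on $\Omega_2$, and so on. Dominated convergence and closedness give $(t,a)\xrightarrow{c_\beta}(t,b_\beta)$ with $\norm[1]{b_\beta-b}\le\beta$ and $|c_\beta-\int\gamma|\le\int D+\beta$. Now let $\beta\to0$ along a sequence for which $c_\beta$ converges.
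\end{proof}

\section{From relaxed solutions to finitely many jumps}\label{sec:split}

Throughout this section $\pi=(y,\nu,\sigma)$ is a relaxed solution. We write
\[m:=\pi[A],\qquad\Lambda:=\pi[1+|u|],\qquad\bar A(q):=\langle\nu_q,A(q,y(q),\cdot)\rangle ,\]
with $\bar A=0$ for $t>T$. Then $\Lambda\ge dq$ and $|m|\le C\Lambda$.

We want to collect the vertical part over short time intervals and spend it at their ends. The error in doing so is quadratic in $\nabla y$, which need not be square integrable. So we first have to deal with the most singular part of $m$.

\subsection{Removing the polar part}

Call a Borel set $K\subset Q$ \emph{tame} if $G(\Lambda|_K)$ is essentially bounded on $(0,T+1)\times\T$. Subsets and finite unions of tame sets are tame. By inner regularity there are compact tame sets $K_1\subset K_2\subset\dots$ for which $\Lambda(K_i)$ tends to the supremum of $\Lambda$ over all tame sets. We call $N:=Q\setminus\bigcup_iK_i$ the \emph{polar part}.

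\begin{lemma}[Tame and polar sets]\label{lem:polar}
\leavevmode
\begin{enumerate}
\item[(a)] $N$ is a Lebesgue null set. There are test functions $\phi_j\le1$ with $L^*\phi_j\ge0$, $\sup_t\norm[1]{\phi_j(t)}\to0$ and $\phi_j\to1_N$ in $L^1(\Lambda)$.
\item[(b)] If $K$ is tame, then $G(m|_K)$ is bounded and belongs to $L^2H^1$.
\item[(c)] If $K$ is compact and tame, and $w_\eps:=GR_\eps(m|_{Q\setminus K})$, then $\int_K\min(1,|w_\eps-w_{\eps'}|)\,d\Lambda\to0$ as $\eps,\eps'\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By construction, every tame subset of $N$ is $\Lambda$-null. If $\gamma\ge0$ is bounded and $G(\gamma\Lambda|_N)$ is bounded, then the sets $N\cap\{\gamma>1/j\}$ are tame, and so $\gamma\Lambda|_N=0$. This applies in particular to Lebesgue measure on $N$.

For $0\le\psi\in C_c^\infty((0,T+1)\times\T)$ let $G^*\psi(t):=\int_t^\infty P_{s-t}\psi(s)\,ds$. Given $\delta>0$, consider the convex set of all $w\in L^1(\Lambda|_N)$ such that $w\le G^*\psi$ for some such $\psi$ with $\norm[1]{\psi}\le\delta$. We claim that its closure contains $1$. Otherwise the Hahn--Banach theorem gives a $\gamma\in L^\infty(\Lambda|_N)$ with $\sup_w\int_Nw\gamma\,d\Lambda<\int_N\gamma\,d\Lambda$. The set contains all $w\le0$, so $\gamma\ge0$ and $\gamma\ne0$. Moreover
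\[\iint\psi\,G(\gamma\Lambda|_N)=\int_N\gamma\,G^*\psi\,d\Lambda\le\int_N\gamma\,d\Lambda\qquad\text{whenever }\norm[1]{\psi}\le\delta .\]
Then $G(\gamma\Lambda|_N)$ is bounded, a contradiction.

We can thus pick $\psi_j$ with $\norm[1]{\psi_j}\le j^{-2}$ and $\int_N(1-G^*\psi_j)^+d\Lambda\le1/j$. Put $\phi_j:=1-\exp(-jG^*\psi_j)$. This is an increasing concave function of $G^*\psi_j$, so $L^*\phi_j\ge0$. It tends to $1$ in $\Lambda$-measure on $N$. Finally $\phi_j\le jG^*\psi_j$ gives $\norm[1]{\phi_j(t)}\le1/j$ and $\int_{K_i}\phi_j\,d\Lambda\le\norm[\infty]{G(\Lambda|_{K_i})}/j$ for every $i$.

(b) Boundedness follows from $|m|\le C\Lambda$. Convolve $G(m|_K)$, extended by zero to $t<0$, with a mollifier supported in $\{t>0\}$. The result $v$ satisfies the energy estimate $\iint|\nabla v|^2\le\norm[\infty]{v}\norm[1]{Lv}$, and the right hand side is bounded independently of the mollifier.

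(c) Let now $v\ge0$ be such a mollification of $G(\Lambda|_K)$, so that $\norm[\infty]{v}+\norm[2]{\nabla v}\le C_K$. For $0\le\psi\in C_c^\infty((0,T)\times\T)$ put $w:=1-\exp(-G\psi)$. Then $0\le w\le G\psi$ and $Lw\ge|\nabla w|^2$. Hence $\iint|\nabla w|^2\le\int w(T+1)\le\norm[1]{\psi}$. Integrating
\[\frac{d}{dt}\int_\T vw=\int_\T\big(wLv+vLw-2\nabla v\cdot\nabla w\big)\]
and dropping $vLw\ge0$ gives $\iint wLv\le C_K\norm[1]{\psi}+2C_K\norm[1]{\psi}^{1/2}$. Removing the mollifier, we obtain
\begin{equation}\label{eq:cap}
\int_K\big(1-e^{-G\psi}\big)\,d\Lambda\le C_K\big(\norm[1]{\psi}+2\norm[1]{\psi}^{1/2}\big).
\end{equation}
Now split $m|_{Q\setminus K}=m_1+m_2$, where the support of $m_1$ is disjoint from $K$ and $|m_2|(Q)$ is arbitrarily small. The heat kernel, extended by zero to negative times, is continuous away from the origin. So $GR_\eps m_1$ converges uniformly on $K$. By \eqref{eq:cap} with $\psi=R_\eps|m_2|$, the function $GR_\eps m_2$ is small in $\Lambda|_K$-measure, uniformly in $\eps$.
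\end{proof}

On the polar part the entropy inequality holds regardless of the value of the state. This is what will allow us to smear out $m|_N$.

\begin{lemma}[Entropy inequality on the polar part]\label{lem:inverse}
For every entropy $\eta$ and every $z_0\in\R^n$,
\[\nabla\eta(z_0)\cdot m|_N\le\sigma[\nabla\eta\cdot A^\infty]|_N .\]
\end{lemma}

\begin{proof}
As $N$ is Lebesgue null, the right hand side equals $\pi[\nabla\eta\cdot A]|_N$. After subtracting from $\eta$ its tangent plane at $z_0$, we have $\eta\ge0$ and must show $\pi[\nabla\eta\cdot A]|_N\ge0$. Let $\chi$ be a test function and insert $\chi\phi_j$ into \eqref{eq:entropy}. Dropping the nonnegative terms $\chi\phi_j\Gamma_\eta(y)$ and $\eta(y)\chi L^*\phi_j$ and integrating by parts, we get
\[\int\chi\phi_j\,d\pi[\nabla\eta\cdot A]\ge\iint\phi_j\big(\eta(y)L^*\chi+2\dv(\eta(y)\nabla\chi)\big)-\int_\T\chi(0)\phi_j(0)\eta(y_0).\]
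Since $\eta(y)\in L^1W^{1,1}$, the right hand side tends to $0$. The left hand side tends to $\int_N\chi\,d\pi[\nabla\eta\cdot A]$.
\end{proof}

\begin{lemma}[Smooth shifts]\label{lem:shift}
Let $\psi\in C_c^\infty((0,T)\times\T;\R^n)$ and $w=G\psi$. Then
\[L_\eta(y+w)\le\pi[\nabla\eta(z+w)\cdot A]+\nabla\eta(y+w)\cdot\psi .\]
\end{lemma}

\begin{proof}
Extend $w$ by zero to $t<0$, and let $\chi_\rho$ be a mollifier on $\R\times\T$. Apply \eqref{eq:entropy} to the entropy $\eta(\cdot+w(q'))$ and the test function $\phi\,\chi_\rho(\cdot-q')$, and integrate over $q'$. Let $\Phi(q,z):=\eta(z+w(q))$. As $\rho\to0$, its mollification in $q$ converges uniformly, together with all derivatives up to order two. Using Fatou's lemma in the quadratic term, we obtain
\[\iint\Big(L^*(\phi\,\Phi(\cdot,z))\big|_{z=y}+\phi\,\nabla^2\eta(y+w)[\nabla y,\nabla y]\Big)-\int_\T\phi(0)\eta(y_0)\le\int\phi\,d\pi[\nabla\eta(z+w)\cdot A].\]
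With $\eta$ and its derivatives evaluated at $y+w$, the first term of the integrand is
\[\eta\,L^*\phi-2\sum_i\partial_i\phi\,\nabla\eta\cdot\partial_iw-\phi\big(\nabla\eta\cdot(\partial_tw+\Delta w)+\nabla^2\eta[\nabla w,\nabla w]\big).\]
Integration by parts turns the middle term into $2\phi(\nabla^2\eta[\nabla y+\nabla w,\nabla w]+\nabla\eta\cdot\Delta w)$. The left hand side of the inequality thus equals $\langle L_\eta(y+w),\phi\rangle-\iint\phi\,\nabla\eta(y+w)\cdot\psi$.
\end{proof}

For $H\in\mathcal U$ we set $\sigma_\eps[H]:=\sigma[H]|_{Q\setminus N}+R_\eps(\sigma[H]|_N)$.

\begin{proposition}[Approximation with finite energy]\label{prop:energy}
Let $\beta>0$. There are measures $m_\eps$ and $\kappa_\eps\ge0$, both absolutely continuous with respect to $\Lambda$, such that $y_\eps:=Y_{m_\eps}$ is bounded, belongs to $L^2H^1$ and satisfies
\begin{equation}\label{eq:approx}
L_\eta y_\eps\le\nabla\eta(y)\cdot\bar A+\sigma_\eps[\nabla\eta\cdot A^\infty]+\norm{\eta}\kappa_\eps\qquad\text{for every entropy }\eta .
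\end{equation}
As $\eps\to0$ we have $y_\eps\to y$ in $L^1$, $\norm[1]{y_\eps(T)-P_\eps y(T)}\to0$ and $\limsup\kappa_\eps(Q)\le\beta$.
\end{proposition}

\begin{proof}
Take $K=K_i$ with $i$ large, so that $B:=Q\setminus(K\cup N)$ has small $\Lambda$-measure. Put $m':=m|_{Q\setminus K}$, $w_\eps:=GR_\eps m'$ and $m_\eps:=m|_K+R_\eps m'$. The regularity and the convergence of $y_\eps$ follow from Lemmas~\ref{lem:polar}(b) and~\ref{lem:lin}(a).

Let $b:=Y_{m|_K}(T)$. The functions $P_sb$ are uniformly bounded for $0<s<1$, so $b\in L^\infty$. In
\[y_\eps(T)-P_\eps y(T)=(b-P_\eps b)+\big(w_\eps(T)-P_\eps Gm'(T)\big)\]
the first term therefore tends to $0$ in $L^1$. The second is $O(\eps)$ in $L^1$, because $R_\eps$ moves times by at most $\eps^2T$ and $\norm[1]{\partial_tp_t}\le C/\eps$ for $t\ge\eps$.

For \eqref{eq:approx} we may assume $\norm{\eta}=1$. Lemma~\ref{lem:shift} with $w=w_\eps-w_{\eps'}$ gives
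\[L_\eta(y+w)\le\pi[\nabla\eta\cdot A]+C\min(1,|w|)\Lambda+\nabla\eta(y+w)\cdot R_\eps m'+R_{\eps'}|m'| .\]
Let $\eps'\to0$ along a sequence for which $\min(1,|w|)$ has a weak-$*$ limit $\xi_\eps$ in $L^\infty(\Lambda)$. This limit does not depend on $\eta$, and $\int_K\xi_\eps\,d\Lambda\to0$ as $\eps\to0$ by Lemma~\ref{lem:polar}(c). By Lemma~\ref{lem:lin}(a), the measure $\mu:=L_\eta y_\eps-\nabla\eta(y_\eps)\cdot R_\eps m'$ satisfies
\[\mu\le\pi[\nabla\eta\cdot A]+C\xi_\eps\Lambda+|m'| .\]
If instead we approximate $m_\eps$ by $R_{\eps'}(m|_K)+R_\eps m'$, then Lemma~\ref{lem:lin}(a) and (b) give $\mu\le C\Lambda|_K$. We use the first bound on $K$, where $|m'|$ vanishes, and the second one outside of $K$. This yields
\[\mu\le\big(\pi[\nabla\eta\cdot A]+C\xi_\eps\Lambda\big)\big|_K\le\nabla\eta(y)\cdot\bar A+\sigma[\nabla\eta\cdot A^\infty]|_{Q\setminus N}+C\Lambda|_B+C\xi_\eps\Lambda|_K .\]
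Finally we apply $R_\eps$ to the inequality of Lemma~\ref{lem:inverse} and evaluate at $q$ with $z_0=y_\eps(q)$. Since $m'=m|_N+m|_B$, we get
\[\nabla\eta(y_\eps)\cdot R_\eps m'\le R_\eps\big(\sigma[\nabla\eta\cdot A^\infty]|_N\big)+CR_\eps(\Lambda|_B).\]
The sum of the last two inequalities is \eqref{eq:approx} with $\kappa_\eps:=C(\xi_\eps\Lambda|_K+\Lambda|_B+R_\eps(\Lambda|_B))$. Here $C$ does not depend on $K$, so we can choose $K$ with $2C\Lambda(B)\le\beta$.
\end{proof}

\subsection{Splitting in time}

\begin{proposition}[Reduction to jumps]\label{prop:split}
Let $\beta>0$ and let $\eps>0$ be sufficiently small. There are times $0=t_0<\dots<t_J<T$, with $t_J$ as close to $T$ as we wish, and for $1\le j\le J$ there are $a_j,b_j\in L^1(\T;\R^n)$, $0\le e_j\in L^1(\T)$, $c_j\in\R^l$ and positive functionals $\varsigma_{j,x}$ with the following properties, where $b_0:=y_0$.
\begin{enumerate}
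\item We have $(t_{j-1},b_{j-1})\xrightarrow{c_j}(t_j,a_j)$ and $b_J=P_\eps y(T)$.
\item For almost all $x$, \eqref{eq:jump} holds with $(q,a,b,e,\varsigma)=((t_j,x),a_j(x),b_j(x),e_j(x),\varsigma_{j,x})$.
\item We have $\sum_j\norm[1]{e_j}\le\beta$, $\sum_j\int_\T\varsigma_{j,x}(1)\,dx=\sigma(1)$ and
\[\Big|\sum_jc_j+\sum_j\int_\T\varsigma_{j,x}\big(h^\infty(t_j,x,\cdot)\big)\,dx-\pi[h](Q)\Big|\le\beta .\]
\end{enumerate}
\end{proposition}

\begin{proof}
Take $y_\eps$ and $\kappa_\eps$ from Proposition~\ref{prop:energy}. We will use a time step $\tau$. We call a quantity \emph{small} if its $\limsup_{\eps\to0}\limsup_{\tau\to0}$ is at most $C\beta$, with $C$ independent of $\beta$. As $\beta$ is arbitrary, it suffices to show that the two errors in property 3 are small.

Let $\nu^\rho$ be the image of $\nu$ under $u\mapsto u1_{\{|u|\le\rho\}}$. Put $A_\rho(q,z):=\langle\nu^\rho_q,A(q,z,\cdot)\rangle$ on $Q$ and $A_\rho:=0$ for $t>T$, and define $h_\rho$ in the same way. We fix $\rho$ so large that $A_\rho(\cdot,y)$ and $h_\rho(\cdot,y)$ are $\beta$-close in $L^1(Q)$ to $\bar A$ and $\langle\nu_q,h(q,y,\cdot)\rangle$.

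\emph{Step 1: The grid.} For $\tau<\min(1,T)$ and $\vartheta\in(0,1)$ let $t_0:=0$ and $t_j:=(j-1+\vartheta)\tau$ for $j\ge1$. Let $J$ be the first index with $t_J>T$. We will move $t_J$ below $T$ in Step 3. For almost all $\vartheta$, no $t_j$ with $j\ge1$ equals $T$ or is charged by $\Lambda$. Put $b_j:=y_\eps(t_j)$ for $j\ge1$. On each interval $[t_{j-1},t_j)$ let $v$ solve
\[Lv=A_\rho(\cdot,v),\qquad v(t_{j-1})=b_{j-1},\]
and let $a_j:=v(t_j-)$. Since $A_\rho$ is bounded, $v(t)-P_{t-t_{j-1}}b_{j-1}$ is $O(\sqrt\tau)$ in $W^{1,\infty}(\T)$. Furthermore
\[\int_0^1\sum_{j=2}^J\int_{t_{j-1}}^{t_j}\norm[H^1]{P_{t-t_{j-1}}b_{j-1}-y_\eps(t)}^2\,dt\,d\vartheta=\frac1\tau\int_0^\tau\!\!\int_0^T\norm[H^1]{P_sy_\eps(t)-y_\eps(t+s)}^2\,dt\,ds .\]
This tends to $0$ with $\tau$, because $y_\eps\in L^2H^1$. The interval $(0,t_1)$ is negligible, as $P_ty_0$ also belongs to $L^2H^1$. So we can choose $\vartheta=\vartheta(\tau)$ such that
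\begin{equation}\label{eq:strong}
\norm[L^2(0,t_J;H^1)]{v-y_\eps}\to0\qquad\text{as }\tau\to0 .
\end{equation}

\emph{Step 2: The jump inequality.} For a measure $\mu$ define
\[G_j\mu(x):=\int_{[t_{j-1},t_j)\times\T}p_{t_j-s}(x-x')\,d\mu(s,x'),\]
so that $\sum_j\int_\T G_j\mu=\mu([0,t_J)\times\T)$. Let $\norm{\eta}\le1$. We test \eqref{eq:approx} with $\chi(t)P_{t_j-t}\psi$, where $\psi\ge0$ is smooth and $\chi$ increases to the indicator of $(t_{j-1},t_j)$, or of $[0,t_1)$ if $j=1$. Since the times $t_j$ with $j\ge1$ are uncharged, this gives
\[\eta(b_j)\le P_{t_j-t_{j-1}}\eta(b_{j-1})+G_j\big(\nabla\eta(y)\cdot\bar A+\sigma_\eps[\nabla\eta\cdot A^\infty]+\kappa_\eps-\Gamma_\eta(y_\eps)\big)\]
almost everywhere. The chain rule for $v$ gives
\[\eta(a_j)=P_{t_j-t_{j-1}}\eta(b_{j-1})+G_j\big(\nabla\eta(v)\cdot A_\rho(\cdot,v)-\Gamma_\eta(v)\big).\]
Subtracting, we find that almost everywhere
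\begin{equation}\label{eq:step}
\eta(b_j)-\eta(a_j)\le G_j\sigma_\eps[\nabla\eta\cdot A^\infty]+e_j,\qquad e_j:=G_j(\kappa_\eps+C\,\Xi),
\end{equation}
where
\begin{align*}
\Xi:={}&|\nabla v-\nabla y_\eps|\,(|\nabla v|+|\nabla y_\eps|)+\min(1,|v-y_\eps|)\,|\nabla y_\eps|^2\\
&+\min(1,|v-y|)\,|\bar A|+|A_\rho(\cdot,v)-\bar A| .
\end{align*}
The function $e_j$ does not depend on $\eta$. By \eqref{eq:strong}, dominated convergence and the choice of $\rho$, the sum $\sum_j\norm[1]{e_j}$ is small.

The exceptional set in \eqref{eq:step} can be taken independent of $\eta$ as well. Indeed, with $C_1:=\sup|A^\infty|$ we have
\[G_j\sigma_\eps[\nabla\eta\cdot A^\infty]=C_1G_j\sigma_\eps[1]-G_j\sigma_\eps[C_1-\nabla\eta\cdot A^\infty].\]
The last measure is nonnegative, so its image under $G_j$ is lower semicontinuous by Fatou's lemma. Averaging \eqref{eq:step} over small balls therefore shows that it holds for all $\eta$ at every common Lebesgue point of $a_j$, $b_j$, $e_j$ and $G_j\sigma_\eps[1]$. At these points we define $\varsigma_{j,x}(H):=G_j\sigma_\eps[H](x)$ for $H=H(z,\theta)$.

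\emph{Step 3: The last interval.} We keep the operator $G_J$, but replace $t_J$ by $(t_{J-1}+T)/2$, replace $a_J$ by the value of $v$ at this time, and replace $b_J$ by $P_\eps y(T)$. As $\tau\to0$, both the old and the new $a_J$ converge in $L^1$ to $y_\eps(T-)$, and the old $b_J$ converges to $y_\eps(T)$. The changes in $a_J$ and $b_J$ are thus small in $L^1$. After adding their absolute values to $e_J$, inequality \eqref{eq:step} remains true. Property 1 now follows from Lemma~\ref{lem:real}(a), with $c_j:=\int_{t_{j-1}}^{t_j}\int_\T h_\rho(q,v)\,dq$. The difference between $\sum_jc_j$ and $\int_Q\langle\nu_q,h(q,y,\cdot)\rangle\,dq$ is small.

\emph{Step 4: Freezing the coefficients.} For $H\in\mathcal U$ we have $G_j\sigma_\eps[H](x)=\int_Q\Theta_j(x,q)\,d\sigma[H](q)$, where $\Theta_j(\cdot,q):=G_j\delta_q$ for $q\notin N$ and $\Theta_j(\cdot,q):=G_jR_\eps\delta_q$ for $q\in N$. For every $q\in Q$,
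\[\sum_j\int_\T\Theta_j(x,q)\,dx=1,\qquad\sum_j\int_\T\Theta_j(x,q)\dist(q,(t_j,x))\,dx\le C\sqrt{\tau+\eps}.\]
The first identity gives $\sum_j\int_\T G_j\sigma_\eps[H]=\sigma(H)$, which we use for $H=1$ and $H=h^\infty$. Let $\omega$ be a concave modulus of continuity for $A^\infty$ and $h^\infty$. For $H=h^\infty$, and for $H=\nabla\eta\cdot A^\infty$ with $\norm{\eta}\le1$, we have
\[\big|G_j\sigma_\eps[H](x)-\varsigma_{j,x}(H(t_j,x,\cdot))\big|\le\int_Q\Theta_j(x,q)\,\omega\big(\dist(q,(t_j,x))\big)\,d\sigma[1](q).\]
The left hand side is measurable, since $\varsigma_{j,x}(H(t_j,x',\cdot))$ is measurable in $x$ and continuous in $x'$. Summed over $j$ and integrated over $x$, the right hand side is at most $\sigma(1)\,\omega(C\sqrt{\tau+\eps})$ by Jensen's inequality. We add it to $e_j$ and obtain properties 2 and 3.
\end{proof}

\section{The fully relaxed problem}\label{sec:main}

\subsection{Recovery sequences and existence}

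\begin{theorem}[Characterization of limits]\label{thm:main}
For a triple $\pi=(y,\nu,\sigma)$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\pi$ is a relaxed solution.
\item[(ii)] On every countable $\mathcal H\subset\mathcal I$, $\pi$ is generated by solutions whose residuals tend to $0$ in $L^1$.
\end{enumerate}
If (C) holds, they are also equivalent to:
\begin{enumerate}
\item[(iii)] On every countable $\mathcal H\subset\mathcal I$, $\pi$ is generated by classical solutions with $u_i\in L^\infty$.
\end{enumerate}
The sequences in (ii) and (iii) can be chosen such that $g(y_i(T))\to g(y(T))$.
\end{theorem}

\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i) by Proposition~\ref{prop:compact}(a).

Assume (i) and (C). Fix $h\in\mathcal I^l$ and $\delta>0$, and take $C_\delta$ from Lemma~\ref{lem:dual}. Apply Proposition~\ref{prop:split} with $\beta:=\delta/(1+C_\delta)$ and a small $\eps<\delta$. Lemma~\ref{lem:dual} and Proposition~\ref{prop:jump} give $(t_j,a_j)\xrightarrow{c_j'}(t_j,b_j)$ with
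\[\Big|c_j'-\int_\T\varsigma_{j,x}\big(h^\infty(t_j,x,\cdot)\big)\,dx\Big|\le\delta\int_\T\varsigma_{j,x}(1)\,dx+C_\delta\norm[1]{e_j}.\]
By transitivity,
\[(0,y_0)\xrightarrow{c}(t_J,P_\eps y(T))\qquad\text{with }|c-\pi[h](Q)|\le\delta(\sigma(1)+1).\]
We continue the approximating classical solutions up to time $T$ with $u=0$. This adds $O(T-t_J)$ to the cost. Since $t_J<T$, the heat flow upgrades the $L^1$ approximation to a uniform one. So the final values are continuous and eventually lie within $O(T-t_J)$ of $P_{T-t_J+\eps}\,y(T)$ in the uniform norm. For fixed $\eps$ we may take $t_J$ as close to $T$ as we wish. We thus find a classical solution $(y^\delta,u^\delta)$ with bounded control such that
\[\Big|\int_Qh(q,y^\delta,u^\delta)\,dq-\pi[h](Q)\Big|\le\delta(\sigma(1)+2),\qquad|g(y^\delta(T))-g(P_\eps y(T))|\le\delta .\]
Now let $\delta=1/i$ and let $h$ consist of the first $i$ elements of $\mathcal H\cup\mathcal H_0$. The resulting sequence satisfies $A(\cdot,y_i,u_i)\wstar\pi[A]$, so $y_i\to y$ by Lemma~\ref{lem:lin}(a). Also $g(y_i(T))\to g(y(T))$ by condition 3. This proves (iii).

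Finally assume only (i). We treat the residual as an additional control. The system with control $(u,r)\in\R^{k+n}$ and right hand side $A(q,z,u)+r$ satisfies condition 1 and (C). Through the embedding $u\mapsto(u,0)$, $\pi$ is a relaxed solution of this system with $\pi[\,|r|\,]=0$, and the elements of $\mathcal I$ remain admissible integrands. Applying (iii) on $\mathcal H\cup\mathcal H_0\cup\{|r|\}$ gives (ii).
\end{proof}

\begin{theorem}[Existence of relaxed minimizers]\label{thm:exist}
The problem
\begin{align*}
\text{Minimize } & \tilde{\mathcal F}(\pi):=\pi[f](Q)+g(y(T))\\
\text{where } & \pi=(y,\nu,\sigma)\text{ is a relaxed solution}
\end{align*}
has a minimizer. If $I_\delta$ is the infimum of $\mathcal F$ over all solutions with $\norm[1]{r}\le\delta$, then $\min\tilde{\mathcal F}=\lim_{\delta\searrow0}I_\delta$. If (C) holds, then $\min\tilde{\mathcal F}$ equals the infimum $I_0$ of the original problem.
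\end{theorem}

\begin{proof}
Let $I:=\lim_{\delta\searrow0}I_\delta$. The control $u=0$ shows that $I\le I_0<\infty$. Take solutions with $\norm[1]{r_i}\to0$ and $\mathcal F(y_i,u_i)\to I$. By conditions 2 and 3 the controls are bounded in $L^1$. Proposition~\ref{prop:compact}(b) with $\mathcal H=\{f\}$ gives a relaxed solution $\pi$. Along the subsequence $y_i(T)\wstar y(T)$, so $\tilde{\mathcal F}(\pi)\le I$. Conversely, by Theorem~\ref{thm:main} every relaxed solution has $\tilde{\mathcal F}\ge I$, and $\tilde{\mathcal F}\ge I_0$ if (C) holds.
\end{proof}

In Example~\ref{ex:heater}, the triple $y=\frac121_{\{t\ge1\}}$, $\nu=\delta_0$, $\sigma=\frac12\,\delta_{t=1}\otimes dx\otimes\delta_{z=2}\otimes\delta_{\theta=1}$ is a relaxed solution of cost $3/4$. So the infimum is $3/4$, and the space-time relaxation has no minimizer.

\begin{remark}[On countable sets of integrands]
The set $\mathcal H$ is only needed because of possible mass at $|z|=\infty$. If $\sigma$ is a finite measure on $Q\times\R^n\times\Sp$, a single sequence generates $\pi$ on all of $\mathcal I$. To see this, choose $\mathcal H$ dense, in the norm $\sup|h|/(1+|u|)$, among the integrands with compact support in $z$. Convergence for $1+|u|$ then controls the tails.
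\end{remark}

\begin{remark}[On controllability]
Condition (C) cannot simply be dropped from (iii). Let $n=2$, $k=1$, $y_0=0$ and $A=(0,u\sin z_1)$. Every classical solution has $y=0$. Now let $\nu=\delta_0$, and let $\sigma(H)$ be the limit of $\int_QH(q,(\frac\pi2,i),1)\,dq$ as $i\to\infty$ along an ultrafilter. Every entropy satisfies $\partial_2\eta(\frac\pi2,i)\to\sup\partial_2\eta$. Hence we get a relaxed solution with state $y=(0,t)$.
\end{remark}

\subsection{Relation to earlier relaxations}

Restricted to integrands which do not depend on $z$, a triple is a DiPerna--Majda measure, as used in \cite{KR99}. With the dependence on $z$, it is a version of the anisotropic parametrized measures of Ka{\l}amajska, Kr\"omer and Kru\v{z}\'ik \cite{KKK17}. Henrion, Kru\v{z}\'ik and Weisser \cite{HKW19} applied these to the control of ODEs. Their Proposition~4.1 excludes a relaxation gap under the hypothesis that the optimal measure is generated by an admissible sequence. Theorem~\ref{thm:main} identifies the generated measures for parabolic systems.

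In this respect it is an analogue of the characterizations of gradient and $\mathcal A$-free Young measures \cite{KP91,AR19}. Those are stated in terms of quasiconvex functions and do not record the state at concentrations, whereas here convex functions suffice even for systems. For semilinear parabolic equations, exactness of a different measure relaxation was recently proved in the scalar case without control \cite{LFFHK26}. Time reparametrization has been extended to nonlocal transport equations in \cite{PS19}, where no diffusion is present.

Several of our tools are adapted from elsewhere. The end points of trees form what is known in chemical engineering as the attainable region of reaction and mixing \cite{GHC87}. Lemma~\ref{lem:dual} follows the duality between occupation measures and Hamilton--Jacobi subsolutions, see Vinter \cite{Vin93}. Lemma~\ref{lem:polar} is a form of the decomposition of measures by parabolic capacity \cite{Pie83,DPP03}. Lemma~\ref{lem:inverse} is a parabolic version of the inverse maximum principle of Dupaigne and Ponce \cite{DP04}, and Lemma~\ref{lem:shift} uses Kru\v{z}kov's doubling of variables \cite{Kru70}.

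\section{Rate-independent problems}\label{sec:rate}

We end by eliminating the triple in a case where the relaxed cost can be read off from the state. Assume (C), and let $A$ and $f$ be independent of $q$ and positively $1$-homogeneous in $u$. For $m\in M(Q;\R^n)$ define
\[\overline{\mathcal F}(m):=\inf\Big\{\liminf_{i\to\infty}\int_Qf(y_i,u_i)\,dq\ :\ (y_i,u_i)\text{ classical},\ A(y_i,u_i)\wstar m\Big\}.\]
Let $\mathcal V$ be the set of entropies with $\nabla\eta\cdot A\le f$, and put
\[\bar f(z,F):=\sup_{\eta\in\mathcal V}\nabla\eta(z)\cdot F,\qquad D(a,b):=\sup_{\eta\in\mathcal V}\big(\eta(b)-\eta(a)\big).\]

\begin{theorem}[The relaxed cost]\label{thm:formula}
Let $y=Y_m$, and let $\kappa$ be the smallest measure with $\kappa\ge L_\eta y$ for all $\eta\in\mathcal V$. Then $\overline{\mathcal F}(m)=\kappa(Q)<\infty$. In particular, if $m=F\,dq+\sum_j\delta_{s_j}\otimes w_j\,dx$ with finitely many distinct $s_j\in(0,T]$ and bounded $F$ and $w_j$, then
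\[\overline{\mathcal F}(m)=\int_Q\bar f(y,F)\,dq+\sum_j\int_\T D\big(y(s_j-),y(s_j)\big)\,dx .\]
\end{theorem}

\begin{proof}
Each $\eta\in\mathcal V$ is at most $\eta(z)+S\sup f^\infty$ at the points reachable from $z$ in (C), and thus on $\overline B_{r_0}(z)$. So the elements of $\mathcal V$ are uniformly Lipschitz, and $\kappa$ is finite by Lemma~\ref{lem:lin}(c). It is nonnegative because $0\in\mathcal V$.

By Proposition~\ref{prop:compact} and Theorem~\ref{thm:main}, $\overline{\mathcal F}(m)$ is the infimum of $\pi[f](Q)$ over all relaxed solutions with $\pi[A]=m$. Each of them satisfies $L_\eta y\le\pi[f]$ for $\eta\in\mathcal V$. Hence $\overline{\mathcal F}(m)\ge\kappa(Q)$.

For the converse we use the Mazur--Orlicz theorem \cite{MO53}. It states that for a sublinear functional $p$, vectors $H_\iota$ and numbers $s_\iota$, there is a linear functional $\sigma\le p$ with $\sigma(H_\iota)\ge s_\iota$ for all $\iota$, provided that $\sum\lambda_\iota s_\iota\le p(\sum\lambda_\iota H_\iota)$ for all finite sums with $\lambda_\iota\ge0$. On $\mathcal U$ we take
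\[p(H):=\kappa(Q)\sup(H/f^\infty)^+,\qquad H_{\phi,\eta}:=\phi\,\nabla\eta\cdot A^\infty,\qquad s_{\phi,\eta}:=\int\phi\,dL_\eta y,\]
where $0\le\phi\in C(Q)$ and $\eta$ is any entropy. Suppose that $\sum_iH_{\phi_i,\eta_i}\le\lambda f^\infty$ with $\lambda>0$. For each fixed $q$ we have $\lambda^{-1}\sum_i\phi_i(q)\eta_i\in\mathcal V$, and therefore $\sum_i\phi_i(q)L_{\eta_i}y\le\lambda\kappa$. Using this on the cells of finer and finer partitions of $Q$ gives $\sum_is_{\phi_i,\eta_i}\le\lambda\kappa(Q)$. This verifies the hypothesis.

Since $\sigma\le p$, the functional $\sigma$ is positive and $\sigma(f^\infty)\le\kappa(Q)$. It satisfies $L_\eta y\le\sigma[\nabla\eta\cdot A^\infty]$, and linear $\eta$ show that $\sigma[A^\infty]=m$. Thus $(y,\delta_0,\sigma)$ is a relaxed solution of cost at most $\kappa(Q)$.

For the special form of $m$, the chain rule between the jump times gives
\[L_\eta y=\nabla\eta(y)\cdot F\,dq+\sum_j\delta_{s_j}\otimes\big(\eta(y(s_j))-\eta(y(s_j-))\big)\,dx .\]
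As $\mathcal V$ is separable in $C^1_{\mathrm{loc}}$, the least upper bound can be taken pointwise.
\end{proof}

\begin{example}[Scalar weights]
Let $n=k=1$, $A=u$ and $f=\alpha(z)|u|$, where $\alpha\ge c>0$ is bounded and uniformly continuous. Then $\eta\in\mathcal V$ means that $\eta'$ is nondecreasing and $|\eta'|\le\alpha$. This forces $-\alpha_-\le\eta'\le\alpha_+$, where
\[\alpha_+(z):=\inf_{z'\ge z}\alpha(z'),\qquad\alpha_-(z):=\inf_{z'\le z}\alpha(z').\]
Mollifying $\alpha_+$ or $-\alpha_-$ and multiplying by a factor slightly below $1$ shows that both bounds are sharp. Hence $\bar f(z,F)=\alpha_+(z)F^++\alpha_-(z)F^-$. Heating is paid for at the best rate available at any higher value of the state, and cooling at the best rate at any lower value. In contrast to the ODE case, relaxation lowers the cost even of smooth states, although $f$ is convex in $u$.
\end{example}

\begin{example}[A nonholonomic system]\label{ex:unicycle}
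Let $n=3$, $k=2$, $f=|u|$ and
\[A(z,u):=(u_1\cos z_3,\ u_1\sin z_3,\ u_2).\]
These are the equations of a unicycle with position $(z_1,z_2)$ and heading $z_3$. Turning, driving and turning again shows (C). Without diffusion the unicycle cannot move sideways directly, and a curve from $0$ to $(0,\delta,0)$ costs at least $\sqrt\delta$.

Now let $\eta\in\mathcal V$ and $\xi\in\R^3$ with $\xi_3\ne0$. For any $z$ there is an $s>0$ such that $(\xi_1,\xi_2)$ is parallel to the heading $z_3+s\xi_3$. Then $\xi=A(z+s\xi,u)$ for some $u$ with $|u|=|\xi|$, and convexity gives
\[\nabla\eta(z)\cdot\xi\le\nabla\eta(z+s\xi)\cdot\xi\le|\xi| .\]
So $|\nabla\eta|\le1$, and $\kappa\le|m|$ by Lemma~\ref{lem:lin}(c). Since $|A|=|u|$, all linear functions with unit gradient belong to $\mathcal V$, which gives $\kappa\ge|m|$. Therefore
\[\overline{\mathcal F}(m)=|m|(Q)\qquad\text{for every }m\in M(Q;\R^3).\]
After relaxation the nonholonomic constraint has disappeared. The two controls produce every source term, at the same cost as for the fully actuated system $Ly=u\in\R^3$.
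\end{example}

\end{document}
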